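# The safe window of iterated modularity optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modularity optimization merges small communities. A standard remedy is to optimize again inside each module, a procedure that Fortunato and Barthélemy suggested while warning that it is not safe. We determine when it is. Suppose that a network consists of communities with internal expansion at least $\alpha$, and that each node has at most a fraction $\mu$ of its links outside its community. Iterated optimization at a fixed resolution $\gamma$ recovers all the communities exactly, whatever their number and sizes, if $2\mu<\gamma\le\alpha-\mu$. Both ends of this window are sharp. Ordinary modularity, $\gamma=1$, lies above it, and its iteration can cut every link of a clique while returning the bridges as communities. The resolution limit is thus removed by *lowering* the resolution and iterating. We also find the sharp condition, $\gamma^2<\alpha(\alpha-2\mu)$, under which a single community survives in an arbitrary network.

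## I. Introduction

Communities are commonly detected by maximizing the modularity of Newman and Girvan [1]. Fortunato and Barthélemy [2] showed that in a network with $L$ links this may merge even cliques, if they have fewer than about $\sqrt L$ links. They proposed to inspect each module by optimizing modularity on it alone, noted that nothing guarantees the outcome, and called for a local notion of community.

Another remedy is a resolution parameter $\gamma$ [3], which is raised to reveal smaller groups. It only displaces the limit [4]. When sizes are heterogeneous, large communities break before small ones separate, and no value of $\gamma$ works [5]. Several authors have therefore returned to recursion [6–8]. The idea of splitting repeatedly at a coarse resolution is due to Granell, Gómez and Arenas [7] and to Lu, Cross and Szymanski [8]. To our knowledge, these schemes come with no theorem of recovery. Recursive sparse cuts do have guarantees [9], but on the quality of the clusters and up to logarithmic factors.

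The closest rigorous result is that of Louf, McDiarmid and Skerman [10]. They proved that a *connected component* is split by modularity if its share of the links exceeds its expansion, and is kept whole if the share is smaller. A community, however, has external links that pull its nodes in different directions, and its share changes as the recursion proceeds.

In this paper we ask which communities survive all the generations of the recursion and come out of it separated. The answer depends on two local quantities and not on $L$. For cliques the best resolution is $\gamma=1/2$. It recovers any partition into cliques in which every node has less than a quarter of its links outside, and no fixed resolution tolerates more.

Section II defines the procedure. Section III finds when a community cannot be split, and Section IV derives the window. Section V shows that the thresholds are sharp. Section VI treats ordinary modularity, benchmarks and communities in the weak sense, and Section VII concludes.

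## II. Modularity and its generations

Networks are simple and undirected. For a set of nodes $S$, let $d(S)$ be its total degree and $\partial S$ the number of links leaving it. Let $e(S,T)$ count the links between disjoint sets. For a partition whose modules have $l_s$ internal links and total degrees $d_s$, the modularity at resolution $\gamma>0$ is

$$Q_\gamma=\sum_s\Big[\frac{l_s}{L}-\gamma\Big(\frac{d_s}{2L}\Big)^2\Big].\tag{1}$$

Maximizing it is the same as minimizing the cost

$$U=L(1-Q_\gamma)=\#\{\text{links between modules}\}+\frac{\gamma}{4L}\sum_s d_s^2 .\tag{2}$$

An optimal partition is not improved by merging two modules $M,M'$ or by detaching a subset $S\subset M$. Hence

$$e(M,M')\le\gamma\,\frac{d(M)\,d(M')}{2L},\tag{3}$$

$$e(S,M\setminus S)\ge\gamma\,\frac{d(S)\,d(M\setminus S)}{2L}.\tag{4}$$

The *iteration* starts from an optimal partition, the first generation. Each module is then regarded as a network of its own, with degrees and number of links recomputed, and is replaced by an optimal partition of that network at the same $\gamma$. A module is *final* if it has no links or if this step leaves it whole. Optima are exact, and ties are broken arbitrarily.

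Let $C$ induce a connected subgraph with at least two nodes, and let $\alpha,\mu>0$. We say that $C$ has *cohesion* $\alpha$ if

$$e(S,C\setminus S)\ge\alpha\,\frac{d(S)\,d(C\setminus S)}{d(C)}\qquad\text{for all }S\subset C.\tag{5}$$

This is the expansion-by-products of Ref. [10], with external links counted in the degrees. We say that $C$ has *mixing* $\mu$ if each of its nodes has at most a fraction $\mu$ of its links outside $C$, as in the benchmark of Ref. [11]. A set with both properties is an *$(\alpha,\mu)$-community*.

This definition involves only links that touch $C$. Since $xy/(x+y)$ increases with $x$ and $y$, it remains satisfied when nodes outside $C$ are deleted. So a community that has not been split is still an $(\alpha,\mu)$-community in the next generation.

Let $\lambda$ be the second smallest eigenvalue of the normalized Laplacian of the subgraph induced by $C$. The Rayleigh principle gives (5) with constant $\lambda$ and with internal degrees. Therefore mixing $\mu$ implies cohesion

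$$\alpha=(1-\mu)\lambda.\tag{6}$$

In particular, a clique with mixing $\mu$ has cohesion $1-\mu$. A large community cannot do appreciably better, as one sees by taking for $S$ a node with external fraction $\mu$. We assume from now on that $\alpha+\mu\le1$.

## III. The unbreakable community

Suppose that an optimal partition splits a set $C$ into pieces $S_1,\dots,S_k$, with $k\ge2$, lying in distinct modules $M_1,\dots,M_k$. Write $D=d(C)$ and

$$w=\frac{D}{2L},\qquad p_i=\frac{d(S_i)}{D},\qquad z_i=\frac{d(M_i)}{2L},\qquad h=1-\sum_ip_i^2 .$$

Let $E$ be the number of links between different pieces, and $x_i$ the number of links from $S_i$ to the outside of $C$.

Let us gather all of $C$ into $M_j$. This restores $E$ links, cuts at most $\sum_{i\ne j}x_i$ new ones, and changes $z_i$ into $z_i+w(\delta_{ij}-p_i)$. The cost cannot decrease, so

$$\frac{2E}{D}\le\frac2D\sum_{i\ne j}x_i+2\gamma\Big(z_j-\sum_ip_iz_i\Big)+\gamma w\,[\,2(1-p_j)-h\,].\tag{7}$$

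If we average over $j$ with weights $p_j$, the unknown sizes $z_i$ cancel:

$$2E\le2\sum_ix_i(1-p_i)+\gamma wDh.\tag{8}$$

So far $C$ was any set with $D>0$. Now let it be an $(\alpha,\mu)$-community. Then $h>0$, $x_i\le\mu Dp_i$, and $2E\ge\alpha Dh$ by (5). With $W=\gamma w$ and $\beta=\alpha-2\mu$, Eqs. (7) and (8) give

$$(\alpha+W)h\le2(\mu+W)(1-p_j)+2\gamma\Big(z_j-\sum_ip_iz_i\Big),\tag{9}$$

$$W\ge\beta.\tag{10}$$

For $\mu\to0$ and $\gamma=1$, Eq. (10) is the necessary condition for splitting found in Ref. [10].

Eq. (10) says that a community can be split only if it is a large part of the network. But the pieces of a large community attract the modules that contain them. We show that the two effects are incompatible when $\alpha\beta>\gamma^2$.

Assume this inequality. Then $\alpha>\gamma$, and $\kappa=\alpha W/\gamma^2>1$ by (10). All links from $S_i$ to $C\setminus S_i$ leave $M_i$. Summing (3) over the other modules and using (5), we obtain

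$$z_i(1-z_i)\ge\kappa\,p_i(1-p_i).$$

Thus $z_i$ is closer to $1/2$ than $p_i$ is, so that $\max(z_i,1-z_i)\le\max(p_i,1-p_i)$. Dividing, we find

$$\min(z_i,1-z_i)\ge\kappa\min(p_i,1-p_i).\tag{11}$$

If all the $p_i$ were at most $1/2$, this would give $\sum_iz_i\ge\kappa>1$. Hence one piece holds the majority, say $p_1=1-\sigma$ with $\sigma<1/2$. Eq. (11) then reads $z_1\le1-\kappa\sigma$ and $z_i\ge\kappa p_i$ for $i>1$.

Put $\tau=\sigma^2+\sum_{i>1}p_i^2$, and note that $0<\tau\le2\sigma^2<\sigma$. We have

$$h=2\sigma-\tau,\qquad z_1-\sum_ip_iz_i=\sum_{i>1}p_i(z_1-z_i)\le\sigma-\kappa\tau .$$

Inserting these in (9) with $j=1$ yields

$$(\alpha+\beta-2\gamma)\,\sigma\le\Big(\alpha+W-\frac{2\alpha W}{\gamma}\Big)\tau\le\Big(\alpha+\beta-\frac{2\alpha\beta}{\gamma}\Big)\tau<(\alpha+\beta-2\gamma)\,\tau .$$

The middle step uses $W\ge\beta$ and $2\alpha>\gamma$. Since $\alpha+\beta\ge2\sqrt{\alpha\beta}>2\gamma$, we get $\sigma<\tau$, a contradiction. We have proved the following.

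**Result 1.** *In any network, an optimal partition can split an $(\alpha,\mu)$-community $C$ only if $\gamma\,d(C)/2L\ge\alpha-2\mu$. If*

$$\gamma^2<\alpha(\alpha-2\mu),\tag{12}$$

*then $C$ is not split in any generation, whatever the rest of the network.*

## IV. The safe window

We now turn to merging. Let a module $M$ of an optimal partition contain a community $C$ with mixing $\mu$. Since $e(C,M\setminus C)\le\mu\,d(C)$, Eq. (4) gives

$$\frac{d(M\setminus C)}{2L}\le\frac\mu\gamma .\tag{13}$$

If $M$ contains two disjoint such communities, we add their inequalities and obtain

$$\frac{d(M)}{2L}\le\frac{2\mu}{\gamma}.\tag{14}$$

A final module is the whole of the network in which it was last optimized, so for it the left-hand side of (14) equals 1. Combining this with Result 1, we reach a purely local statement.

**Result 2.** *Let $2\mu<\gamma$ and $\gamma^2<\alpha(\alpha-2\mu)$. In any network, each $(\alpha,\mu)$-community lies in a single final module. It holds at least a fraction $1-\mu/\gamma>1/2$ of the total degree of the subgraph induced by that module. Disjoint $(\alpha,\mu)$-communities lie in different final modules.*

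Such a $\gamma$ exists as soon as $\alpha>(1+\sqrt5)\mu$.

More is true when the entire network is partitioned into $(\alpha,\mu)$-communities. A link leaving $C$ is then external at its other end too, so that

$$\sum_ix_i\le\mu\,(2L-D).\tag{15}$$

Let $2\mu<\gamma\le\alpha-\mu$, and suppose again that an optimal partition splits one of the communities, $C$. If $w\le1/2$, Eq. (10) gives $\alpha\le2\mu+\gamma/2<\mu+\gamma$, which is excluded. If $w=1$, all the $x_i$ vanish and (8) gives $\alpha\le\gamma$, which is excluded as well.

For $1/2<w<1$, set $y_i=x_i/(\mu D)$ and $t=\sum_iy_i$. Then $0\le y_i\le p_i$, and $t\le(1-w)/w<1$ by (15). Consider the bilinear form $\langle a,b\rangle=\sum_{i\ne j}a_ib_j$, for which $\langle p,p\rangle=h$. One has $\langle a,a\rangle\ge0$ if the entries of $a$ are nonnegative, and $\langle a,a\rangle\le0$ if they sum to zero. Therefore

$$0\le\langle p-y,p-y\rangle-\langle y-tp,y-tp\rangle=(1-t^2)h-2(1-t)\langle y,p\rangle .$$

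It follows that $2\sum_iy_i(1-p_i)\le(1+t)h\le h/w$, and (8) becomes

$$\alpha\le\frac\mu w+\gamma w.\tag{16}$$

The right-hand side is strictly convex in $w$. It equals $2\mu+\gamma/2$ at $w=1/2$ and $\mu+\gamma$ at $w=1$. So $\alpha<\mu+\gamma$, again a contradiction.

No community is therefore split in the first generation. Every module is itself a network partitioned into $(\alpha,\mu)$-communities, and the argument repeats in all later generations. By (14), a module that still contains two communities has at most $2\mu/\gamma$ times as many links as its parent. This gives our main conclusion.

**Result 3.** *Let a network be partitioned into $(\alpha,\mu)$-communities, and let*

$$2\mu<\gamma\le\alpha-\mu.\tag{17}$$

*Then the final modules are exactly these communities. They are reached within $1+\ln L/\ln(\gamma/2\mu)$ generations.*

The window is nonempty precisely when $\alpha>3\mu$. For cliques it reads $2\mu<\gamma\le1-2\mu$, a triangle in the $(\gamma,\mu)$ plane with apex at $\gamma=1/2$, $\mu=1/4$.

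## V. The edges of the window

We now build networks showing that these thresholds cannot be improved. A community that is split once is lost, so it is enough to examine the first generation.

**Resolution too high.** Let $\gamma>\alpha-\mu$. Choose an integer $g$ so large that $x=\lfloor\mu g\rfloor\ge1$ and $y=\lceil\alpha g\rceil$ satisfy $y-x<\gamma g$. As $\alpha+\mu\le1$, the integer $s=g-x-y+1$ is positive.

Take three cliques $S=K_s$, $R=K_n$ and $T=K_m$. Join each node of $S$ to $y$ nodes of $R$ and $x$ nodes of $T$, all these endpoints being distinct. The nodes of $S$ then have degree $g$. We fix a large $m$ and let $n\to\infty$.

The set $C=S\cup R$ has mixing $\mu$. To check (5) for a subset $A$, we may assume by symmetry that $r=|A\cap R|\le n/2$. If $r=0$, then $e(A,C\setminus A)\ge y|A|\ge\alpha d(A)$. If $r\ge1$, then $e(A,C\setminus A)\ge r(n-r)$, while

$$\frac{d(A)\,d(C\setminus A)}{d(C)}=\big(1+O(1/n)\big)\,r(n-r).$$

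Since $\alpha<1$, the set $C$ is an $(\alpha,\mu)$-community. So is $T$, which has mixing $1/m$ and cohesion $1-1/m$. Its share of the degree tends to zero, so by Result 1 it is not split.

If $C$ were not split either, the optimum would be the trivial partition or $\{C,T\}$. Detaching a set $A$ of bounded total degree from the trivial partition changes $U$ by $\partial A-\gamma d(A)+o(1)$. For $A=T$ the change tends to $sx-\gamma d(T)$, which is negative for large $m$. For $A=S\cup T$ the limit is lower still, by $s(x-y+\gamma g)>0$. Hence every optimal partition splits $C$.

For $\alpha=1-\mu$ there is also an example whose communities are all cliques. Join one node $v$ of $K_n$, by single links, to $x=\lfloor\mu(n-1)/(1-\mu)\rfloor$ copies of a fixed large $K_m$. Detaching a copy from the module of $K_n$ cuts one link and saves at least $(1-o(1))\gamma m(m-1)>1$. The best partition that splits no clique is therefore the partition into cliques. Putting $v$ and all the copies in one module changes its cost by

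$$n-1-x-\gamma d(v)+O(1)=(1-2\mu-\gamma)\,d(v)+O(1),$$

which is negative for $\gamma>1-2\mu$ and large $n$.

**Resolution too low.** Let $\gamma<2\mu$. By the previous case we may assume $\gamma<1$. Join two copies of $K_n$ by an $x$-regular bipartite graph, chosen so that $\nu=x/(n-1+x)$ lies strictly between $\gamma/2$ and $\min(\mu,1/2)$. Both cliques are $(\alpha,\mu)$-communities. There are $\nu L>\gamma L/2$ links between them, so the partition into cliques violates (3). The iteration either stops at once or splits a clique.

**One community in a hostile network.** Let $\gamma^2>\alpha\beta$, with $\beta=\alpha-2\mu$ as before. We construct a network in which an $(\alpha,\mu)$-community is split. By the first example we may assume $\gamma\le\alpha-\mu$, so that $\gamma<1$. We need $w\in(0,1)$ such that, with $v=(1-w)/2$ and $\theta=v-\mu w/2$,

$$\beta<\gamma w,\qquad\alpha w<\gamma,\qquad\theta>\gamma v^2 .\tag{18}$$

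If $\beta\le0$, any small $w$ will do. If $\beta>0$, consider first $w=\beta/\gamma$. There $\alpha w<\gamma$, whence $w<1$ and $2\mu=\alpha-\gamma w<\alpha(1-w^2)$. Consequently $\mu w/2<\gamma(1-w^2)/4=\gamma v(1-v)$, which implies $\theta>\gamma v^2$. A slightly larger $w$ satisfies all of (18).

Take four blocks $S_1,S_2,T_1,T_2$ of $n$ nodes each, and place links independently with the following probabilities. All other pairs are unlinked.

| Pair of blocks | Probability |
|---|---|
| $S_1,S_2$ | $\alpha w/4$ |
| $S_i,S_i$ | $(1-\mu-\alpha/2)\,w/2$ |
| $S_i,T_i$ | $\mu w/2$ |
| $T_i,T_i$ | $\theta$ |

Let $C=S_1\cup S_2$. The following statements hold with probability tending to one.

- We have $2L\sim n^2$. Degrees are $\sim nw/2$ in $S_i$ and $\sim nv$ in $T_i$, and $C$ has mixing $\mu+o(1)$.
- The set $C$ has cohesion $\alpha-o(1)$. Indeed, any two of its nodes are linked with probability at least $\alpha w/4$. By the Chernoff bound, the cut in $C$ of a set of $r\le n$ nodes falls short of its mean by a fixed factor with probability $e^{-\Omega(rn)}$, and there are at most $(2n)^r$ such sets.
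- For every partition, $Q_\gamma$ is within $o(1)$ of its value computed from expected link counts. Indeed, a deviation of order $n^2$ in the number of cut links has probability $e^{-\Omega(n^2)}$, and there are at most $(4n)^{4n}$ partitions.

Dropping $o(1)$ terms, the partition $\{S_1\cup T_1,S_2\cup T_2\}$ has $1-Q_\gamma=F_*=(\alpha w+\gamma)/2$.

Now consider a partition that keeps $C$ whole, with a fraction $f_i$ of $T_i$ in the module of $C$. Let $g_{ia}$ be the fractions of $T_i$ in the other modules. The links cut inside $T_i$ contribute $\theta(1-f_i^2-\sum_ag_{ia}^2)$ to $1-Q_\gamma$. The squared degrees of the other modules contribute at least $\gamma v^2\sum_{i,a}g_{ia}^2$. Since $\theta>\gamma v^2$ and $\sum_ag_{ia}^2\le(1-f_i)^2$, the value of $1-Q_\gamma$ is at least

$$F(f_1,f_2)=\gamma(w+vf_1+vf_2)^2+\sum_{i=1}^2\big[\mu w(1-f_i)+2\theta f_i(1-f_i)+\gamma v^2(1-f_i)^2\big].$$

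The coefficient of $f_i^2$ is $2(\gamma v^2-\theta)<0$, so the minimum of $F$ lies at a corner of the unit square. There we find

$$F(1,1)-F_*=\tfrac12(\gamma-\alpha w),\qquad F(1,0)-F_*=\tfrac w2(\gamma w-\beta),$$

$$F(0,0)-F_*=\tfrac w2\big[\,3(\gamma w-\beta)+2(\alpha-\mu-\gamma)\big].$$

All three are positive. They remain positive, and (18) remains true, if the network is built with $\alpha+\eta$ and $\mu-\eta$ for a small $\eta>0$. For large $n$, the set $C$ is then an $(\alpha,\mu)$-community that every optimal partition splits.

**The number of generations.** Let (17) hold, and fix an integer $q\ge2/\mu$ and a large integer $r$. Take cliques $C_1,\dots,C_k$, where $C_i$ has $qr^i$ nodes. Join each node of $C_i$ to $r^i$ nodes of $C_{i+1}$, spreading the endpoints evenly. The mixing is at most $2/q$, so no clique is ever split. Modules are connected by (4), so they consist of consecutive cliques.

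The clique $C_k$ holds a share $1-O(r^{-2})$ of the degree, and by (14) it forms a module alone. Every other module has share $O(r^{-2})$. A boundary between $C_i$ and $C_{i+1}$ with $i+1<k$ would require, by (3), that $qr^{2i}\le O(q^2r^{2i-2})$. This is false for large $r$. Each generation thus detaches one clique, and $k-1=\Omega(\ln L)$ generations are needed.

**Result 4.** *Let $\alpha+\mu\le1$. If $\gamma<2\mu$ or $\gamma>\alpha-\mu$, some partition into $(\alpha,\mu)$-communities is not recovered, and for $\alpha=1-\mu$ the communities can be taken to be cliques. If $\gamma^2>\alpha(\alpha-2\mu)$, some network contains an $(\alpha,\mu)$-community that every optimal partition splits. Inside the window (17), the worst-case number of generations is of order $\ln L$.*

We leave aside the boundary values $\gamma=2\mu$ and $\gamma^2=\alpha(\alpha-2\mu)$.

## VI. Consequences

**Ordinary modularity.** The value $\gamma=1$ used in Ref. [2] lies above every window. A schematic example shows how badly it can fail.

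Let $H$ be a fixed connected graph with $l$ links, joined by one link to a node $v$ of $K_n$, and put $R=K_n\setminus\{v\}$. Then $2L=n(n-1)+c$ with $c=2l+2$. Maximizing $Q_1$ means maximizing the sum of the weights $A_{ij}-d_id_j/2L$ over pairs in the same module, where $A$ is the adjacency matrix. As $n\to\infty$:

- pairs inside $R$ have positive weight;
- pairs between $R$ and $H$ have negative weight;
- pairs between $R$ and $v$ have weight $c/2L$ each, or $O(1/n)$ in total;
- pairs inside $H\cup\{v\}$ have weight $A_{ij}+O(1/n)$.

The partition $\{R,H\cup\{v\}\}$ therefore beats, by at least $1-O(1/n)$, any partition that splits $H\cup\{v\}$. Moreover, the total weight between a node of $R$ and $H\cup\{v\}$ is $[c-(n-1)(c-1)]/2L<0$. So this partition is the unique optimum for large $n$: the small graph takes the node $v$ from the large clique.

Now take a central clique with nodes $u_1,\dots,u_s$, and join each $u_i$ by one bridge to a node $v_i$ of its own clique $K_{n_i}$. Choose $n_s,n_{s-1},\dots,n_1$ in this order, each large enough for the argument above. Generation $i$ then detaches $K_{n_i}\setminus\{v_i\}$. After $s$ generations we are left with $K_s$ and $s$ pendant nodes, for which $2L=s(s+1)$.

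In an optimal partition each $v_i$ lies with $u_i$, since moving it to the module $M$ of $u_i$ would gain at least $1-d(M)/2L>0$. The total weight between two pairs $\{u_i,v_i\}$ and $\{u_j,v_j\}$ is $1-(s+1)^2/2L=-1/s$. Hence the $s$ pairs are final modules.

*The iteration cuts every link of the central clique and returns every bridge as a community.* This happens although the mixing is only $1/s$, with $s$ as large as we like. At $\gamma=1/2$ the same network is recovered exactly for all $s\ge5$. So is the ring of cliques of Ref. [2], provided the cliques have at least five nodes and no node carries two bridges.

The ordinary iteration does retain some information. The last module that contains an $(\alpha,\mu)$-community entirely is either final or splits it. By (13) in the first case and (10) in the second, the community holds at least a fraction $\alpha-2\mu$ of the degree within that module.

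**Heterogeneous benchmarks.** By (6), the single value $\gamma=1/4$ recovers any partition with mixing $0.1$ and spectral gaps $\lambda\ge0.39$. A large random regular graph of fixed degree at least 10 has such a gap with high probability [12]. The sizes and densities of the communities may differ arbitrarily, and the external links may be placed by an adversary. Heterogeneity of this kind is what defeats a single optimization at every resolution [5].

The requirement $\alpha>3\mu$ is within a factor $3/2$ of what any method could achieve. Let $\alpha<2\mu$, which forces $\alpha<2/3$, and choose $\alpha<\alpha'<\min(2\mu,2/3)$. Place four large equal blocks at the corners of a square. Link nodes with probability $1-\alpha'$ within a block and $\alpha'/2$ between adjacent blocks. By the estimates of Section V, the rows and the columns form two different partitions into $(\alpha,\mu)$-communities.

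**Communities in the weak sense.** Ref. [2] bounds only the total number of external links, following Radicchi et al. [13]. Individual nodes may then point mostly outward, and exact recovery cannot be expected. We show that errors nevertheless do not accumulate over the generations. The core used below is inspired by the trimming of expanders [14].

Let $C$ have cohesion $\alpha\le1$ and $\partial C\le\varepsilon D$, where $D=d(C)$ and $\varepsilon\le\alpha/20$. Let $\gamma\le\alpha/4$. Here $d$ and $\partial$ always refer to the original network. Among the subsets $A\subseteq C$ with $d(A)\ge D/2$, let $K$ minimize

$$\phi(A)=\partial A+\gamma\,d(A),$$

with as few nodes as possible. Put $\sigma=d(C\setminus K)/D\le1/2$. From (5) and $\phi(K)\le\phi(C)$ we have $\alpha\sigma D/2\le\partial K\le(\varepsilon+\gamma\sigma)D$, so

$$\sigma\le4\varepsilon/\alpha\le1/5,\qquad\partial K\le2\varepsilon D.\tag{19}$$

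Suppose that $K$ is split for the first time in some generation. Let the pieces be $K_i$, with $d(K_1)$ the largest, and let $E$ links run between them. Put

$$T=\sum_i\frac{d(K_i)\,[D-d(K_i)]}{D}.$$

Apply (8) to $K$ in the current subnetwork. Degrees have only decreased and $w\le1$, so the monotonicity of $xy/(x+y)$ gives $2E\le2\,\partial K+\gamma T$. On the other hand, (5) gives $\alpha T\le2E+\partial K$. Hence $T\le4\,\partial K/\alpha\le2D/5$. Since $T\ge\frac45[D-d(K_1)]$, it follows that $d(K_1)\ge D/2$. By the choice of $K$, we then have $\phi(K_1)>\phi(K)$.

Now gather $K$ into the module of $K_1$. The number of cut links changes by at most $\partial K-\partial K_1$. The second term of (2) grows by at most $\gamma\,d(K\setminus K_1)$. The cost thus changes by at most $\phi(K)-\phi(K_1)<0$, contradicting optimality. So $K$ is never split.

Finally, the ratio $\partial K/d(K)$ is at most $5\varepsilon/2$ by (19), and it only decreases when outside nodes are deleted. The derivation of (13) therefore applies to $K$ with $5\varepsilon/2$ in place of $\mu$.

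**Result 5.** *In any network, let $C$ have cohesion $\alpha\le1$ and at most $\varepsilon\,d(C)$ external links, with $\varepsilon\le\alpha/20$, and let $\gamma\le\alpha/4$. Then a subset of $C$ with at least a fraction $1-4\varepsilon/\alpha$ of its degree lies in one final module. That subset holds at least a fraction $1-5\varepsilon/(2\gamma)$ of the total degree of the subgraph induced by the module.*

We have not optimized these constants.

## VII. Conclusions

We have determined when modularity optimization can safely be repeated inside its own modules. A single optimization needs a high resolution to separate small communities, and this breaks the large ones. Under iteration each step need only make progress, which $\gamma>2\mu$ guarantees at every scale. The danger comes at the end, when a community dominates its module and the null model accounts for nearly all its internal links. Keeping $\gamma\le\alpha-\mu$ leaves enough margin to resist the pull of the external links.

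The resulting guarantees involve only the links that touch each community, as Ref. [2] asked, although modularity itself is global. They concern exact optima, whose computation is NP-hard in general [15]. It remains open whether fast heuristics have a comparable window, and whether a resolution that varies between generations can narrow the gap between $\alpha>3\mu$ and $\alpha>2\mu$.

## References

[1] M. E. J. Newman and M. Girvan, Phys. Rev. E **69**, 026113 (2004).

[2] S. Fortunato and M. Barthélemy, Proc. Natl. Acad. Sci. USA **104**, 36 (2007); arXiv:physics/0607100.

[3] J. Reichardt and S. Bornholdt, Phys. Rev. E **74**, 016110 (2006).

[4] J. M. Kumpula, J. Saramäki, K. Kaski and J. Kertész, Eur. Phys. J. B **56**, 41 (2007).

[5] A. Lancichinetti and S. Fortunato, Phys. Rev. E **84**, 066122 (2011).

[6] J. Ruan and W. Zhang, Phys. Rev. E **77**, 016104 (2008).

[7] C. Granell, S. Gómez and A. Arenas, *Hierarchical multiresolution method to overcome the resolution limit in complex networks*, arXiv:1201.2036.

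[8] X. Lu, B. Cross and B. K. Szymanski, Inf. Sci. **525**, 54 (2020).

[9] R. Kannan, S. Vempala and A. Vetta, J. ACM **51**, 497 (2004).

[10] B. Louf, C. McDiarmid and F. Skerman, *Modularity and graph expansion*, arXiv:2312.07521, Theorem 1.4.

[11] A. Lancichinetti, S. Fortunato and F. Radicchi, Phys. Rev. E **78**, 046110 (2008).

[12] J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008). For fixed $r\ge3$, the second adjacency eigenvalue of a random $r$-regular graph is at most $2\sqrt{r-1}+o(1)$ with high probability.

[13] F. Radicchi, C. Castellano, F. Cecconi, V. Loreto and D. Parisi, Proc. Natl. Acad. Sci. USA **101**, 2658 (2004).

[14] T. Saranurak and D. Wang, *Expander decomposition and pruning: faster, stronger, and simpler*, Proc. SODA (2019).

[15] U. Brandes et al., IEEE Trans. Knowl. Data Eng. **20**, 172 (2008).
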